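# Existence of Nash Equilibria for Linear-Quadratic Non-zero Sum Differential Games with Asymmetric Delayed Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an $N$-player linear-quadratic stochastic differential game in which each player observes a scalar Brownian motion with an individual positive delay. The coefficients are constant, the state weights are positive semi-definite and the control weights are positive definite. With no further assumption, we determine the initial states that admit an open-loop Nash equilibrium. They form the range of a matrix obtained as a monotone limit from Riccati equations that are always globally solvable. We also give a necessary and sufficient condition for uniqueness. When the diffusion is uncontrolled and satisfies a generic non-degeneracy condition, no non-zero initial state admits an equilibrium once the horizon exceeds a critical value. An example shows that a difference between two delays can cause this loss of existence.

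**Keywords:** Non-zero sum game, asymmetric delays, Nash equilibrium, Riccati equation, non-existence

## 1 Introduction

The theory of non-zero sum differential games goes back to Starr and Ho [14]. Even in the deterministic *linear-quadratic* (LQ) case, an open-loop Nash equilibrium may fail to exist or to be unique (Eisele [4]). Engwerda [5] showed that unique solvability is decided by the invertibility of one matrix, and that an equilibrium may exist when the coupled Riccati equations have no solution. For stochastic LQ games, Hamadène [6] and Sun and Yong [16] related equilibria to *forward-backward stochastic differential equations* (FBSDEs). Yong [18] obtained determinant conditions for certain linear FBSDEs to be solvable for all random terminal data.

Delays introduce conditional expectations into the optimality system; see Chen and Wu [2]. Zhang and Xu [20] treated LQ control with input delay, and Ma et al. [12] treated LQ control with asymmetric information. Ma et al. [13] solved linear *delayed FBSDEs* (DFBSDEs) with one delay, assuming that a Riccati system is solvable. Maximum principles for games with mixed delays are given by Chen and Zhang [3] and Li and Shi [10]. Li et al. [9] studied a discrete-time game with delayed and asymmetric information, also assuming Riccati solvability.

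The closest work is that of Ye and Shi [17], who introduced the two-player case of the game considered here. Their Theorems 3.1 and 3.2 state that the game has a state-estimate feedback equilibrium if a non-symmetric Riccati system is solvable on the whole horizon and certain matrices stay invertible. They do not determine when these hypotheses hold or what happens when they fail.

In this paper we treat the game from a given initial state, for any number of players, without these hypotheses.

1. Theorem 3.1 gives a necessary and sufficient condition for existence. Whenever an equilibrium exists, one is obtained as a limit of explicit feedbacks on estimates of an augmented state.
2. Theorem 3.2 gives a necessary and sufficient condition for uniqueness, and an exact linear representation of a unique equilibrium.
3. Theorem 3.3 gives a test by determinants. Suppose that the diffusion is uncontrolled and its state coefficient is invertible. Then every initial state admits an equilibrium if and only if the horizon is below a critical value $T^*\le\infty$ and one further determinant is non-zero. Under an additional generic irreducibility condition, no non-zero initial state admits an equilibrium for any $T>T^*$. A version for controlled diffusion is included.

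Several of the tools have earlier sources. Treating the martingale integrand as a control and penalizing the terminal mismatch is the method of optimal control of Ma and Yong [11]. Sun et al. [15] test open-loop solvability by the boundedness of a regularized family. Lamperski and Lessard [8] split signals according to the age of the noise, and Yong [19] uses two-parameter martingale representations for Volterra equations. The linearization of Riccati equations is Radon's lemma [1].

Section 2 formulates the game. Section 3 contains the results, their proofs and two examples. Section 4 concludes.

*Notations:* A prime denotes transposition, $\dagger$ the Moore–Penrose inverse and $\operatorname{Ran}$ the range. A pair of vectors is read as one column. The process $w$ is a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. We put $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_{s^+}]$, where $s^+=\max(s,0)$. The space $L^2_{\mathbb F}$ consists of the progressive processes with $\|\varphi\|^2=\mathbb E\int_0^T|\varphi|^2dt<\infty$. The constant $c$ may change from line to line.

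## 2 Problem formulation

Let $T>h_1\ge\dots\ge h_N=:h>0$. The state satisfies

$$
dx=\Big[Ax+\sum_{i=1}^NB_iu_i\Big]dt+\Big[\bar Ax+\sum_{i=1}^N\bar B_iu_i\Big]dw,\qquad x(0)=x_0\in\mathbb R^n. \tag{2.1}
$$

The admissible set $\mathcal U^i_{ad}$ of player $i$ consists of the $\mathbb R^{d_i}$-valued $u_i\in L^2_{\mathbb F}$ such that $u_i(t)$ is $\mathcal F_{(t-h_i)^+}$-measurable for a.e. $t$. The cost of player $i$ is

$$
J_i(u)=\frac12\mathbb E\Big\{\int_0^T[x'Q_ix+u_i'R_iu_i]dt+x(T)'H_ix(T)\Big\}. \tag{2.2}
$$

As in [17], all matrices are constant, $Q_i,H_i\ge0$ and $R_i>0$.

**Problem SDG-ADI:** Given $x_0$, find a Nash equilibrium, that is, $u\in\prod_i\mathcal U^i_{ad}$ such that each $u_i$ minimizes $J_i$ over $\mathcal U^i_{ad}$ when the other controls are fixed.

We put $B=(B_1,\dots,B_N)$, $\bar B=(\bar B_1,\dots,\bar B_N)$, $R=\operatorname{diag}(R_i)$, and

$$
\mathbf A=\operatorname{diag}(A',\dots,A'),\quad \bar{\mathbf A}=\operatorname{diag}(\bar A',\dots,\bar A'),\quad \mathbf B=\operatorname{diag}(B_i'),\quad \bar{\mathbf B}=\operatorname{diag}(\bar B_i').
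$$

The $nN\times n$ matrices $Q$ and $H$ are obtained by stacking the $Q_i$ and the $H_i$. The information structure is encoded by

$$
(\mathbb Dv)_i(t)=\mathbb E_{t-h_i}[v_i(t)],\qquad \Pi_s=\operatorname{diag}(1_{\{s\ge h_i\}}I_{d_i}),\quad 0\le s\le\infty .
$$

Thus $\Pi_s$ selects the players who have seen noise of age $s$.

## 3 Main results

We first reduce the game to a family of deterministic systems. We then treat existence, uniqueness and the critical horizon, in this order.

**Lemma 3.1.** *The Nash equilibria correspond one-to-one to the square-integrable adapted solutions of*

$$
\begin{cases}
dx=(Ax+Bu)dt+z\,dw,\qquad x(0)=x_0,\\
dp=-(\mathbf Ap+\bar{\mathbf A}q+Qx)dt+q\,dw,\\
u=-R^{-1}\mathbb D(\mathbf Bp+\bar{\mathbf B}q),\qquad z=\bar Ax+\bar Bu,
\end{cases}\tag{3.1}
$$

*that satisfy*

$$
p(T)=Hx(T).\tag{3.2}
$$

*Proof.* For an admissible $u$, let $(p,q)$ be the unique solution of the second equation of (3.1) with terminal condition (3.2). Put $g=Ru+\mathbb D(\mathbf Bp+\bar{\mathbf B}q)$. Replace $u_i$ by $u_i+v$, with $v\in\mathcal U^i_{ad}$, and let $\xi$ be the change in the state. By Itô's formula for $p_i'\xi$, the change in $J_i$ is

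$$
\mathbb E\int_0^Tg_i'v\,dt+\frac12\mathbb E\Big\{\int_0^T[\xi'Q_i\xi+v'R_iv]dt+\xi(T)'H_i\xi(T)\Big\}.\tag{3.3}
$$

This is non-negative for all $v$ if and only if $g_i=0$. $\square$

Write $y=(x,p)$, $\theta=(z,q)$ and $G=(-H\ \ I)$, so that (3.2) reads $Gy(T)=0$. If $p(0)=\pi\in\mathbb R^{nN}$ and $q\in L^2_{\mathbb F}$ are prescribed, then (3.1) is a forward equation. Its coefficients at time $t$ are uniformly bounded linear operators on $L^2(\mathcal F_t)$. By Picard iteration it has a unique solution, which depends linearly and continuously on $(x_0,\pi,q)$.

By martingale representation, each $\varphi\in L^2_{\mathbb F}$ satisfies

$$
\varphi(t)=\mathbb E\varphi(t)+\int_0^t\varphi^r(t)\,dw(r),\qquad
\|\varphi\|^2=\int_0^T|\mathbb E\varphi|^2dt+\mathbb E\int_0^T\!\!\int_r^T|\varphi^r(t)|^2dt\,dr. \tag{3.4}
$$

Here $\varphi^r(t)$ is jointly measurable and progressive in $(r,\omega)$. We call $\varphi^r$ the *slice* of $\varphi$ at $r$. Conversely, a square-integrable mean and family of slices define an element of $L^2_{\mathbb F}$. The operator $\mathbb D$ preserves the mean and multiplies $\varphi^r(t)$ by $\Pi_{t-r}$.

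With $F_s=R^{-1}\Pi_s$, put

$$
\mathcal A_s=\begin{pmatrix}A&-BF_s\mathbf B\\-Q&-\mathbf A\end{pmatrix},\quad
\mathcal B_s=\begin{pmatrix}-BF_s\bar{\mathbf B}\\-\bar{\mathbf A}\end{pmatrix},\quad
\mathcal C_s=\begin{pmatrix}\bar A&-\bar BF_s\mathbf B\\0&0\end{pmatrix},\quad
\mathcal D_s=\begin{pmatrix}-\bar BF_s\bar{\mathbf B}\\I\end{pmatrix}.
$$

An *$r$-path* is a pair of deterministic functions $(\mathsf y,\mathsf q)$ on $[r,T]$, with $\mathsf q\in L^2$, such that

$$
\dot{\mathsf y}=\mathcal A_{t-r}\mathsf y+\mathcal B_{t-r}\mathsf q .
$$

Its *output* is $\vartheta=\mathcal C_{t-r}\mathsf y+\mathcal D_{t-r}\mathsf q$. We write $\mathsf y=(\mathsf x,\mathsf p)$ and $\mathsf u=-F_{t-r}(\mathbf B\mathsf p+\bar{\mathbf B}\mathsf q)$, so that $\vartheta=(\bar A\mathsf x+\bar B\mathsf u,\mathsf q)$. A *mean path* is defined in the same way on $[0,T]$, with $r=-\infty$. A path is *matched* if $G\mathsf y(T)=0$.

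**Lemma 3.2.** *Let $y,q\in L^2_{\mathbb F}$, and define $u,z$ by the last line of (3.1). Up to the choice of versions, (3.1) holds if and only if both of the following hold:*

- *$(\mathbb Ey,\mathbb Eq)$ is a mean path with $\mathbb Ex(0)=x_0$;*
- *for a.e. $(r,\omega)$, the pair $(y^r,q^r)$ is an $r$-path with $y^r(r)=\theta(r)$.*

*The outputs of these paths are $\mathbb E\theta$ and $\theta^r$. Condition (3.2) holds if and only if the mean path and almost all the $r$-paths are matched.*

*Proof.* Let $b$ be the drift in (3.1). By the stochastic Fubini theorem, $y(0)+\int_0^tb\,ds+\int_0^t\theta\,dw$ has mean $y(0)+\int_0^t\mathbb Eb\,ds$ and slices $\theta(r)+\int_r^tb^r(s)ds$. The action of $\mathbb D$ on slices gives

$$
b^r=\mathcal A_{t-r}y^r+\mathcal B_{t-r}q^r,\qquad \theta^r=\mathcal C_{t-r}y^r+\mathcal D_{t-r}q^r,
$$

and likewise for the means. A square-integrable random variable is determined by its mean and slices. Applying this to $y(t)$ and to $Gy(T)$ proves the lemma. $\square$

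For $k=1,2,\dots$, consider the following symmetric Riccati system for $S=S(t,r)$, where $0\le t\le T$ and $-\infty\le r\le t$:

$$
\begin{cases}
-\partial_tS=\mathcal A'S+S\mathcal A+\mathcal C'W\mathcal C-K'(I+\mathcal D'W\mathcal D)K,\\
K=-(I+\mathcal D'W\mathcal D)^{-1}(\mathcal B'S+\mathcal D'W\mathcal C),\\
S(T,r)=kG'G,\qquad W(t)=S(t,t).
\end{cases}\tag{3.5}
$$

The calligraphic matrices carry the index $t-r$. A hat will denote the value at $r=-\infty$, which is also the value at every $r\le t-h_1$.

**Lemma 3.3.** *System (3.5) has a unique continuous positive semi-definite solution $S_k$. It is non-decreasing in $k$.*

*Proof.* First regard a continuous $W\ge0$ as given. For fixed $r$, the differential equation in (3.5) is the Riccati equation for minimizing

$$
\int_t^T\big(|\mathsf q|^2+\vartheta'W\vartheta\big)ds+k|G\mathsf y(T)|^2 \tag{3.6}
$$

over $\mathsf q$, with $\mathsf y(t)=\eta$ fixed. This deterministic regulator problem has a non-negative cost and a control weight at least $I$. Hence the solution $S[W]\ge0$ exists on $[r^+,T]$, and the minimum is $\eta'S[W](t,r)\eta$. In particular, $S[W]$ is non-decreasing in $W$ and in $k$.

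Taking $\mathsf q=0$ gives $|S[W](t,r)|\le c\big(k+\int_t^T|W|ds\big)$. The coefficients for $r$ and $\tilde r$ differ on a set of times of measure at most $N|r-\tilde r|$, so $S[W]$ is continuous.

The map $W\mapsto S[W](t,t)$ therefore preserves the set of continuous $W\ge0$ with $|W(t)|\le cke^{c(T-t)}$. By Gronwall's inequality, every fixed point lies in this set, and on this set

$$
|S[W]-S[\tilde W]|(t,r)\le c_k\int_t^T|W-\tilde W|ds.
$$

Thus the iteration from $W=0$ converges uniformly to the unique fixed point. Each iterate is non-decreasing in $k$, and so is the limit. $\square$

Let $W_k,K_k$ be the corresponding matrices. Let $\mathcal I_k$ be the cost (3.6) of a whole path, with $W=W_k$. Completion of squares gives, for every $r$-path,

$$
\mathcal I_k=\mathsf y(r)'W_k(r)\mathsf y(r)+\int_r^T\big|(I+\mathcal D'W_k\mathcal D)^{1/2}(\mathsf q-K_k\mathsf y)\big|^2dt. \tag{3.7}
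$$

For a mean path, the first term is $\mathsf y(0)'\hat S_k(0)\mathsf y(0)$ and the integral starts at $0$.

Partition $\hat S_k(0)$ into blocks $S_k^{11},S_k^{12},S_k^{21},S_k^{22}$ according to $y=(x,p)$. Then

$$
\min_\pi\big\{|\pi|^2+(x_0,\pi)'\hat S_k(0)(x_0,\pi)\big\}=x_0'\Lambda_kx_0,\qquad
\Lambda_k=S^{11}_k-S^{12}_k(I+S^{22}_k)^{-1}S^{21}_k .
$$

The minimizer is $\pi_k=-(I+S_k^{22})^{-1}S_k^{21}x_0$. Since $0\le\Lambda_k\le\Lambda_{k+1}$, the limit

$$
\Xi=\lim_{k\to\infty}(I+\Lambda_k)^{-1}
$$

exists. Let $u^{(k)}$ be the admissible control generated by (3.1) with $p(0)=\pi_k$ and the feedback

$$
q(t)=\hat K_k(t)\,\mathbb E_{t-h_1}[y(t)]+\int_{(t-h_1)^+}^tK_k(t,r)\,d_r\mathbb E_r[y(t)]. \tag{3.8}
$$

The right side is a uniformly bounded linear operator applied to $y(t)\in L^2(\mathcal F_t)$. The closed-loop equation therefore has a unique solution.

**Theorem 3.1.** *For all data of Section 2, the following hold.*

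*(i) Problem SDG-ADI has a Nash equilibrium if and only if $x_0\in\operatorname{Ran}\Xi$, or equivalently $\sup_kx_0'\Lambda_kx_0<\infty$.*

*(ii) In that case $u^{(k)}$ converges in $L^2_{\mathbb F}$ to the equilibrium with the least value of $|p(0)|^2+\|q\|^2$.*

*(iii) No player can gain more than $c\,x_0'\Lambda_kx_0/k$ by deviating from $u^{(k)}$, where $c$ is independent of $k$ and $x_0$.*

*Proof.* We have $x_0'(I+\Lambda_k)x_0=\sup_v\{2v'x_0-v'(I+\Lambda_k)^{-1}v\}$. The supremum over $k$ is therefore $\sup_v\{2v'x_0-v'\Xi v\}$, which is finite exactly when $x_0\in\operatorname{Ran}\Xi$.

For $a=(\pi,q)$, let $y$ solve (3.1) with $p(0)=\pi$, and put

$$
\Phi_k(a)=\|a\|^2+k\,\mathbb E|Gy(T)|^2,\qquad \|a\|^2=|\pi|^2+\|q\|^2 .
$$

Apply (3.7) to the slices of $(y,q)$, integrate in $(r,\omega)$, and add the identity for the mean. By (3.4), the left side is

$$
\|q\|^2+\mathbb E\int_0^T\theta'W_k\theta\,dt+k\,\mathbb E|Gy(T)|^2 .
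$$

Since $y^r(r)=\theta(r)$, the middle term also occurs on the right and cancels. Hence

$$
\Phi_k(a)\ge|\pi|^2+y(0)'\hat S_k(0)y(0),
$$

with equality when $\mathbb Eq=\hat K_k\mathbb Ey$ and $q^r=K_k(\cdot,r)y^r$. These two relations are exactly (3.8). Thus $\nu_k:=x_0'\Lambda_kx_0$ is the minimum of $\Phi_k$. It is attained at the pair $a_k$ that generates $u^{(k)}$.

If $a$ comes from an equilibrium, then $\nu_k\le\Phi_k(a)=\|a\|^2$ for every $k$.

Conversely, suppose that $(\nu_k)$ is bounded. The function $\Phi_k$ is the sum of $\|a\|^2$ and a convex quadratic function. For $l>k$ we therefore have

$$
\|a_l-a_k\|^2\le\Phi_k(a_l)-\Phi_k(a_k)\le\nu_l-\nu_k. \tag{3.9}
$$

So $a_k$ converges to some $a$. The state $y_k$ of $a_k$ satisfies $\mathbb E|Gy_k(T)|^2\le\nu_k/k$, so the limit satisfies (3.2). It is an equilibrium by Lemma 3.1. It has least norm because $\|a\|^2\le\lim\nu_k$. This proves (i) and (ii).

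The adjoint pair of $u^{(k)}$ used in Lemma 3.1 differs from the pair generated by (3.8) by the solution of a homogeneous linear backward equation with terminal value $-Gy_k(T)$. The standard estimate for this equation gives $\|g\|^2\le c\nu_k/k$. Since (3.3) is at least $-c\|g_i\|^2$, assertion (iii) follows. $\square$

We turn to uniqueness. Define

$$
\mathcal E(r,\eta)=\lim_k\eta'W_k(r)\eta\in[0,\infty],\qquad \Theta(r)=\lim_k(I+W_k(r))^{-1}.
$$

As in the last proof, $\mathcal E(r,\eta)<\infty$ exactly when $\eta\in\operatorname{Ran}\Theta(r)$. The *energy* of a path is $\int\big(|\mathsf q|^2+\mathcal E(t,\vartheta(t))\big)dt$. A matched path of finite energy is called *proper*. For each $r$, the proper paths form a vector space.

Let $\varphi_{[j]}$ be the component of $\varphi$ in the $j$th Wiener chaos. Chaos projections commute with $\mathbb D$, and the slice of $\varphi_{[j+1]}$ at $r$ is $(\varphi^r)_{[j]}$. By Lemma 3.2, equation (3.1) is equivalent to the following recursion:

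$$
\begin{gathered}
(y_{[0]},q_{[0]})\text{ is a mean path with }x_{[0]}(0)=x_0;\\
\text{for }j\ge0,\text{ the slice at }r\text{ of }(y_{[j+1]},q_{[j+1]})\text{ is an }r\text{-path starting from }\theta_{[j]}(r).
\end{gathered}\tag{3.10}
$$

Condition (3.2) says that all these paths are matched.

**Lemma 3.4.** *(i) For $\eta\in\operatorname{Ran}\Theta(r)$ there is a proper $r$-path $L_r\eta$ starting from $\eta$, with energy at most $\mathcal E(r,\eta)$. It is linear in $\eta$ and Borel in $(r,\eta)$.*

*(ii) For a solution of (3.1)–(3.2), the mean path and almost all the $r$-paths in (3.10) are proper. Moreover, $\theta_{[j]}(r)\in\operatorname{Ran}\Theta(r)$ a.e.*

*(iii) Suppose that square-integrable components of orders $0,\dots,J$ satisfy (3.10) with matched paths, and that $\mathbb E\int_0^T\mathcal E(t,\theta_{[J]})dt<\infty$. Then they are the first components of a solution of (3.1)–(3.2).*

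*Proof.* (i) Let $\mathsf q_k$ minimize $\mathcal I_k$ among the $r$-paths starting from $\eta$. It is linear in $\eta$ and Borel in $(r,\eta)$. The functionals $\mathcal I_k$ are non-decreasing in $k$, and their minima tend to $\mathcal E(r,\eta)$. As in (3.9), $\mathsf q_k$ converges in $L^2$ to some $\mathsf q$, and the limiting path is matched. For fixed $k$,

$$
\mathcal I_k(\mathsf q)=\lim_l\mathcal I_k(\mathsf q_l)\le\mathcal E(r,\eta).
$$

Monotone convergence gives the energy bound.

(ii) Fix $k$ and put $\alpha_j=\mathbb E\int_0^T\theta_{[j]}'W_k\theta_{[j]}dt$. Applying (3.7) to the matched paths in (3.10) gives

$$
\alpha_j\le\|q_{[j+1]}\|^2+\alpha_{j+1}.
$$

Since $W_k$ is bounded, $\alpha_j\to0$. Hence $\alpha_j\le\|q\|^2$ for all $j$ and $k$. For $j\ge1$, Itô's isometry also expresses $\alpha_j$ as the corresponding integral of the slices of $\theta_{[j]}$. Letting $k\to\infty$ in both expressions proves (ii).

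(iii) For $j\ge J$, define the component of order $j+1$ by prescribing its slices to be $L_r\theta_{[j]}(r)$. By linearity, these slices lie in the $j$th chaos. Put $\beta_j=\mathbb E\int_0^T\mathcal E(t,\theta_{[j]})dt$. Part (i), Itô's isometry for each $W_k$, and monotone convergence give

$$
\|q_{[j+1]}\|^2+\beta_{j+1}\le\beta_j .
$$

Every path satisfies $\sup|\mathsf y|\le c(|\mathsf y(r)|+\|\mathsf q\|_{L^2})$, so the new component is square-integrable. The recursion can thus be continued indefinitely, and $q=\sum_jq_{[j]}$ converges in $L^2_{\mathbb F}$.

Solve (3.1) with this $q$ and with $y(0)=y_{[0]}(0)$. Recursion (3.10) determines the components of $y$ from $y(0)$ and $q$, so they are the ones constructed. All the paths are matched, and (3.2) follows. $\square$

Let $\mathcal T$ be the set of $r\in[0,T)$ for which there is a non-zero proper $r$-path with $\mathsf x(r)=0$.

**Theorem 3.2.** *For all data of Section 2, the set $\mathcal T$ is Lebesgue measurable, and the following hold.*

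*(i) The means of the solutions of (3.1)–(3.2) are exactly the proper mean paths with $\mathsf x(0)=x_0$.*

*(ii) If $\mathcal T$ is null, then a solution is determined by its mean path. Moreover, there are deterministic matrices $\tilde P(t)$ and $\tilde U_i(t,r)$, independent of $x_0$, such that every equilibrium satisfies*

$$
q(t)=\tilde P(t)z(t),\qquad u_i(t)=\mathbb Eu_i(t)+\int_0^{(t-h_i)^+}\tilde U_i(t,r)z(r)\,dw(r). \tag{3.11}
$$

*(iii) If $\mathcal T$ has positive measure, then the set of equilibria is empty or is an infinite-dimensional affine space.*

*Consequently, Problem SDG-ADI has exactly one equilibrium if and only if $\mathcal T$ is null and there is exactly one proper mean path with $\mathsf x(0)=x_0$.*

*Proof.* Consider the triples $(r,\pi,\mathsf q)\in[0,T)\times\mathbb R^{nN}\times L^2(0,T)$ for which the $r$-path starting from $(0,\pi)$ with input $\mathsf q|_{[r,T]}$ is matched, and its energy plus $|\pi|^2$ equals $1$. They form a Borel set whose projection is $\mathcal T$.

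By the Jankov–von Neumann theorem [7, Theorems 18.1 and 21.10], a Borel subset of the product of an interval and a Polish space has a Lebesgue measurable projection on the interval, and admits a Lebesgue measurable selection over it. Thus $\mathcal T$ is measurable. For $r\in\mathcal T$, denote the selected path by $\kappa_r$ and its starting point by $(0,\pi(r))$.

(i) This follows from Lemma 3.4(ii), and from Lemma 3.4(iii) with $J=0$.

(ii) For $r\notin\mathcal T$, a proper $r$-path is determined by $\mathsf x(r)$. By Lemma 3.4, the slice of $(y_{[j+1]},q_{[j+1]})$ must be $L_r\theta_{[j]}(r)$. The mean path therefore determines all the components. Summing over $j$ gives $(y^r,q^r)=L_r\theta(r)$.

Let $\Theta^1$ consist of the first $n$ rows of $\Theta$, and $\Theta^2$ of the others. For $r\notin\mathcal T$, Lemma 3.4(i) shows that $\operatorname{Ran}\Theta(r)$ contains no non-zero vector $(0,\pi)$. Since $\theta\in\operatorname{Ran}\Theta$, we get $\theta=\Theta(\Theta^1)^\dagger z$. Hence (3.11) holds with $\tilde P=\Theta^2(\Theta^1)^\dagger$, and with $\tilde U(\cdot,r)$ equal to the $\mathsf u$-component of $L_r\Theta(r)\Theta^1(r)^\dagger$.

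(iii) Choose $0<t_0<t_1<t_2<\min(t_0+h,T)$ such that $\mathcal T\cap(t_1,t_2)$ has positive measure. Consider the scalar functions $\gamma\in L^2(\mathcal T\cap(t_1,t_2))$, extended by zero, that satisfy

$$
\int_{t_1}^{t_2}e^{\mathbf As}\bar{\mathbf A}\pi(s)\gamma(s)\,ds=0 .
$$

They form an infinite-dimensional space. For such a $\gamma$, put

$$
\mathsf x=0,\qquad\mathsf q=\gamma\pi,\qquad\mathsf p(t)=\int_t^Te^{\mathbf A(s-t)}\bar{\mathbf A}\mathsf q(s)\,ds .
$$

Both $\mathsf p$ and $\mathsf q$ vanish outside $[t_1,t_2]$. On that interval $\Pi_{t-r}=0$ for every $r\in(t_0,t_1)$. For these $r$ we have thus defined a matched $r$-path starting from $0$, with output $(0,\gamma\pi)$.

Take the component of order zero to be $0$. Give the component of order one this path as its slice for $r\in(t_0,t_1)$, and zero slices elsewhere. With $\zeta=w(t_1)-w(t_0)$, we obtain

$$
\theta_{[1]}(r)=\zeta\gamma(r)\,(0,\pi(r)).
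$$

Give the component of order two the slices $\zeta\gamma(r)\kappa_r$. Then (3.10) holds up to order two with matched paths, and

$$
\mathbb E\int_0^T\mathcal E(t,\theta_{[2]})dt\le(t_1-t_0)\|\gamma\|_{L^2}^2 .
$$

Lemma 3.4(iii) gives a solution with $x_0=0$. Its component of order two depends linearly and injectively on $\gamma$. The equilibria from $x_0=0$ therefore form an infinite-dimensional space, and (iii) follows by linearity. $\square$

The criteria above involve a limit in $k$. We now give a test by determinants. Given a continuous $nN\times n$ matrix function $P$, put

$$
M_s(t)=R+\Pi_s\bar{\mathbf B}P(t)\bar B .
$$

When $M_{t-r}$ is invertible, the matched $r$-paths with $\mathsf q=P(\bar A\mathsf x+\bar B\mathsf u)$ are described by the linear system

$$
\begin{cases}
U=-M_{t-r}^{-1}\Pi_{t-r}(\mathbf BY+\bar{\mathbf B}P\bar AX),\qquad Z=\bar AX+\bar BU,\\
\partial_tX=AX+BU,\qquad X(T,r)=I,\\
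-\partial_tY=\mathbf AY+\bar{\mathbf A}PZ+QX,\qquad Y(T,r)=H.
\end{cases}\tag{3.12}
$$

Put $\Delta(r)=X(r,r)$. For $a\le T$, possibly negative, call $P$ *regular on $[a,T]$* if

- **(R1)** $M_{h_i}(t)$ is invertible for all $i$ and all $t$ with $a+h_i\le t\le T$;
- **(R2)** $\Delta(r)$ is invertible and $P(r)=Y(r,r)\Delta(r)^{-1}$ for all $r\in[a,T]$.

**Lemma 3.5.** *There is $T^*\in[h,\infty]$, independent of $T$, such that a regular $P$ on $[a,T]$ exists if and only if $a>r^*:=T-T^*$. It is unique. If $T^*<\infty$ and (R1) holds for $a=r^*$, then $\Delta$ extends to a Lipschitz function on $[r^*,r^*+h/2]$, and $\Delta(r^*)$ is singular.*

In the last case we call $T^*$ a *pole*. If $\bar B=0$, every finite $T^*$ is a pole.

*Proof.* Suppose that $P$ is regular on $[a,T]$. This is true for $a=T$, with $P(T)=H$. Let $a-h<b<a$. Condition (R1) on $[b,T]$ involves only the known values of $P$ on $[a,T]$.

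If this condition holds, then (3.12) determines $X(a,r)$ and $Y(a,r)$ for $r\in[b,a]$. They are Lipschitz in $r$, because the coefficients for $r$ and $\tilde r$ are bounded and differ on a set of measure at most $N|r-\tilde r|$.

On $[r,a]$ we have $U=0$, so $\Delta(r)=e^{A(r-a)}X(a,r)$. If $X(a,r)$ is invertible for all $r\in[b,a]$, then (R2) on $[b,a]$ becomes

$$
P(r)=e^{\mathbf A(a-r)}Y(a,r)X(a,r)^{-1}e^{A(a-r)}+\int_r^ae^{\mathbf A(t-r)}[Q+\bar{\mathbf A}P(t)\bar A]e^{A(t-r)}dt. \tag{3.13}
$$

This linear Volterra equation has a unique continuous solution, which agrees with the known value at $r=a$.

Thus $P$ extends to $[b,T]$, uniquely, exactly when (R1) holds there and $X(a,\cdot)$ is invertible on $[b,a]$. Both conditions hold for $b$ close to $a$. When $a=T$, they hold for all $b>T-h$. The maximal interval is therefore $(r^*,T]$ with $r^*\le T-h$. Its length is independent of $T$ by translation invariance.

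For the last assertion, take $a=r^*+h/2$ and $b=r^*$. The extension fails, and $X(a,r)$ is invertible for $r>r^*$. So $X(a,r^*)$ is singular. $\square$

We shall use the following condition.

**(I)** $\bar A$ is invertible, and the matrices $e^{-At}\bar Ae^{At}$, $t\in\mathbb R$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

It holds whenever $\bar A$ is invertible and the two matrices $\bar A$ and $\bar AA-A\bar A$ generate the full matrix algebra. The pairs $(A,\bar A)$ with this property form a Zariski open set. This set is non-empty: take $\bar A$ diagonal with distinct non-zero entries, and all entries of $A$ equal to $1$. So (I) holds on a dense open set.

**Theorem 3.3.** *(i) Let $T<T^*$, and let $M_\infty$ be invertible on $[0,T]$. The equilibria correspond one-to-one to the solutions $\mu_0$ of $\hat X(0)\mu_0=x_0$. They are given by*

$$
u(t)=\hat U(t)\mu_0+\int_0^tU(t,r)\,d\mu(r),\qquad \mu(t)=\mu_0+\int_0^t\Delta(r)^{-1}z(r)\,dw(r). \tag{3.14}
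$$

*(ii) Let $\bar B=0$, and let $\bar A$ be invertible. Every $x_0$ admits an equilibrium if and only if $T<T^*$ and $\det\hat X(0)\ne0$. The equilibrium is then unique.*

*(iii) Assume (I), let $T^*$ be a pole, and let $T>T^*$. Every equilibrium satisfies $z=0$ a.e. on $(0,T-T^*)$. In particular, there is no equilibrium if $\bar Ax_0\notin\operatorname{Ran}\bar B$. If $\bar B=0$, there is none for any $x_0\ne0$.*

*Proof.* We proceed in four steps.

*Step 1.* We show that every equilibrium satisfies

$$
q(r)=P(r)z(r),\qquad (x^r,u^r,p^r)=(X,U,Y)(\cdot,r)\,x^r(T)\qquad\text{for a.e. }r>\max(0,r^*). \tag{3.15}
$$

Fix $a>\max(0,r^*)$, and put $f=q-Pz$ on $[a,T]$ and $f=0$ elsewhere. For $r\ge a$, the slice $y^r$ solves the differential system (3.12) with an additional term bounded by $c|f^r|$. Its terminal value is $(x^r(T),Hx^r(T))$. Therefore

$$
\big|\theta(r)-(X,Y)(r,r)\,x^r(T)\big|\le c\int_r^T|f^r(t)|dt .
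$$

Multiplying by $(-P(r)\ \ I)$ and using (R2), we obtain $|f(r)|\le c\int_r^T|f^r(t)|dt$. For $\beta>0$, the Cauchy–Schwarz inequality and Itô's isometry give

$$
\mathbb E\int_a^Te^{\beta r}|f(r)|^2dr\le\frac{c^2}{\beta}\,\mathbb E\int_a^T\!\!\int_r^Te^{\beta t}|f^r(t)|^2dt\,dr\le\frac{c^2}{\beta}\,\mathbb E\int_a^Te^{\beta t}|f(t)|^2dt .
$$

Taking $\beta>c^2$ yields $f=0$, and (3.15) follows.

*Step 2.* We prove (i). By Step 1, an equilibrium has $q=Pz$ on $[0,T]$ and $x^r(T)=\Delta(r)^{-1}z(r)$. The mean of $(x,u,p)$ is then $(\hat X,\hat U,\hat Y)\mu_0$, with $\mu_0=\mathbb Ex(T)$. This gives $\hat X(0)\mu_0=x_0$, formula (3.14), and

$$
z(t)=\hat Z(t)\mu_0+\int_0^tZ(t,r)\Delta(r)^{-1}z(r)\,dw(r). \tag{3.16}
$$

The kernel is bounded, so Picard iteration gives a unique solution of (3.16) in $L^2_{\mathbb F}$ for each $\mu_0$. Hence $\mu_0$ determines the equilibrium.

Conversely, let $\hat X(0)\mu_0=x_0$. Solve (3.16), define $\mu$ by (3.14), and put

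$$
q=Pz,\qquad (x,u,p)(t)=(\hat X,\hat U,\hat Y)(t)\mu_0+\int_0^t(X,U,Y)(t,r)\,d\mu(r).
$$

By (3.12), the last line of (3.1) holds, and the mean and slices are matched paths. By (R2), $y^r(r)=\theta(r)$. Lemmas 3.1 and 3.2 show that $u$ is an equilibrium, and $\mathbb Ex(T)=\mu_0$.

*Step 3.* Now let $\bar A$ be invertible, let $T^*$ be a pole, and let $r^*\ge0$. Choose $\ell\neq0$ with $\ell'\Delta(r^*)=0$. This vector does not depend on $x_0$. Suppose that an equilibrium exists, and put $\Sigma(t)=\mathbb E[z(t)z(t)']$.

By (3.15) and Lemma 3.5, $|\ell'z(r)|\le c(r-r^*)|x^r(T)|$ a.e. on $(r^*,r^*+h/2)$. Hence

$$
\int_{r^*}^{r^*+h/2}\frac{\ell'\Sigma(r)\ell}{(r-r^*)^2}\,dr\le c\,\mathbb E|x(T)|^2<\infty. \tag{3.17}
$$

No player reacts to noise of age less than $h$. Thus $z^s(t)=\bar Ae^{A(t-s)}z(s)$ for $0<t-s<h$. Itô's isometry gives, for a.e. $t$,

$$
\Sigma(t)\ge\Sigma_0(t):=\int_{(t-h)^+}^t\bar Ae^{A(t-s)}\Sigma(s)e^{A'(t-s)}\bar A'\,ds. \tag{3.18}
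$$

The function $\Sigma_0$ is continuous and positive semi-definite. So (3.17) forces $\Sigma_0(r^*)\ell=0$.

Let $t>0$ and $v\in\ker\Sigma_0(t)$. By the definition of $\Sigma_0$,

$$
\Sigma(s)e^{A'(t-s)}\bar A'v=0\qquad\text{for a.e. }s\in((t-h)^+,t).
$$

By (3.18) and continuity, the same equality holds with $\Sigma_0(s)$ in place of $\Sigma(s)$, for every $s$ in the closed interval. Taking $s=t$ shows that $\bar A'$ maps $\ker\Sigma_0(t)$ into itself, and hence onto itself. The factor $\bar A'$ can therefore be dropped. Repeating the argument over finitely many intervals of length at most $h$, we obtain

$$
\begin{gathered}
\bar A'\ker\Sigma_0(t)=\ker\Sigma_0(t),\\
e^{A'(t-s)}\ker\Sigma_0(t)\subset\ker\Sigma_0(s)\quad\text{for all }s\in(0,t],\\
e^{A'(t-s)}\ker\Sigma_0(t)\subset\ker\Sigma(s)\quad\text{for a.e. }s\in(0,t).
\end{gathered}\tag{3.19}
$$

*Step 4.* For (ii), let $\bar B=0$ and $T\ge T^*$. Then $\Sigma$ is continuous and $\Sigma(0)=\bar Ax_0x_0'\bar A'$. We claim that

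$$
\ell'e^{Ar^*}\bar Ax_0=0 .
$$

If $r^*=0$, this follows from (3.17). If $r^*>0$, take $t=r^*$ in the last line of (3.19) and let $s\downarrow0$. Thus equilibria can exist only for $x_0$ in a fixed hyperplane. Together with (i), this proves (ii).

For (iii), put $V(t)=e^{A't}\ker\Sigma_0(t)$ for $0<t\le r^*$. By (3.19), these subspaces are non-increasing in $t$, and each contains $e^{A'r^*}\ell\ne0$. So $(0,r^*]$ splits into finitely many intervals on which $V$ is constant.

Consider one of these intervals of positive length. By the first line of (3.19), the constant subspace is invariant under $e^{A't}\bar A'e^{-A't}$ for all $t$ in the interval. By analyticity it is invariant for all real $t$. Condition (I), applied to its orthogonal complement, gives $V=\mathbb R^n$ there.

Hence $\Sigma_0(t)=0$ for times $t$ arbitrarily close to $r^*$. The last line of (3.19) now gives $z=0$ a.e. on $(0,r^*)$. It follows that $\bar A\,\mathbb Ex(s)\in\operatorname{Ran}\bar B$ for a.e. such $s$. Letting $s\downarrow0$ gives $\bar Ax_0\in\operatorname{Ran}\bar B$. $\square$

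**Remark 3.1.** In Theorem 3.3(i), suppose also that $X(t,r)$ is invertible for all $0\le t\le T$ and $-\infty\le r\le t$. Then $\Psi=YX^{-1}$ solves

$$
-\partial_t\Psi=\mathbf A\Psi+\Psi A+Q+\bar{\mathbf A}P\bar A-(\Psi B+\bar{\mathbf A}P\bar B)M_{t-r}^{-1}\Pi_{t-r}(\mathbf B\Psi+\bar{\mathbf B}P\bar A), \tag{3.20}
$$

with $\Psi(T,r)=H$ and $\Psi(t,t)=P(t)$. Formula (3.14) becomes the state-estimate feedback

$$
u(t)=(\hat U\hat X^{-1})(t)\,\mathbb E_{t-h_1}[x(t)]+\int_{(t-h_1)^+}^t(UX^{-1})(t,r)\,d_r\mathbb E_r[x(t)] .
$$

This is the situation addressed in [17] for $N=2$. The matrices assumed invertible in its Theorem 3.1 appear in the identity

$$
\det M_s=\det R\,\det\Big(I+\sum_{h_i\le s}\bar B_iR_i^{-1}\bar B_i'P_i\Big).
$$

**Remark 3.2.** Let $n=1$ and $\bar B=0$. If $P\ge0$ entrywise on $[a,T]$, then (3.12), read backward in time, has non-negative off-diagonal coefficients there. Thus $X>0$ and $Y\ge0$, and (3.13) preserves $P\ge0$. It follows that $T^*=\infty$ and $\hat X>0$. A unique equilibrium therefore exists for all horizons, delays and initial states.

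This case also shows that equation (3.48) of [17] needs a correction, which is why we have not used it. Take $N=2$, $h_2<h_1<T/2$, $A=H_i=0$ and $\bar A=B_i=R_i=Q_i=x_0=1$. In the strip $h_2<t-r<h_1$, with $0<r<T-h_1$, equation (3.20) gives $\partial_t\Psi_2=\Psi_2^2-1-P_2$. Hence

$$
\partial_t\partial_r\Psi_2=2\Psi_2\,\partial_r\Psi_2 .
$$

At $t=r+h_1$ we have $\partial_r\Psi_2=\hat\Psi_1\hat\Psi_2>0$, so $\partial_r\Psi_2>0$ throughout the strip.

Since $\mathbb E[x^r(t)]>0$, taking slices in representation (3.42) of [17] identifies its kernel $\hat P_2(t,r+h_1)$ with $-\partial_r\Psi_2(t,r)$. Equation (3.48) of [17] has a coefficient independent of $r$ in place of $2\Psi_2(t,r)$. These two formulas of [17] therefore cannot both hold for this game.

**Example 3.1.** Two players push the same unit mass. The first is penalized for its final position and the second for its final velocity:

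$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B_1=B_2=\begin{pmatrix}0\\1\end{pmatrix},\quad
\bar A=\sigma\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
H_1=\begin{pmatrix}9&0\\0&0\end{pmatrix},\quad H_2=\begin{pmatrix}0&0\\0&9\end{pmatrix}.
$$

Let $\bar B_i=0$, $Q_i=0$ and $R_i=1$.

*If $h_1=h_2$, there is a unique equilibrium for all $T$, $\sigma$ and $x_0$.* Indeed, the players have the same control space, and the state depends only on $v=u_1+u_2$. The first-order conditions read $u_i+\mathcal K_iv+b_i=0$, where $\mathcal K_i\ge0$ is the Hessian of the terminal cost and $b_i$ is linear in $x_0$. Their sum is $(I+\mathcal K_1+\mathcal K_2)v=-b_1-b_2$. This has a unique solution, which determines $u_1$ and $u_2$.

*If $h_1=3$, $h_2=2$ and $\sigma\ne0$ is sufficiently small, there is no equilibrium for any $T\ge4$ and any $x_0\ne0$.* To see this, put $\delta(r)=\det X(r+2,r)$ for $T-4\le r\le T-2$. This uses $P$ only on $[T-2,T]$, where it solves the linear equation

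$$
-\dot P=\mathbf AP+PA+\bar{\mathbf A}P\bar A+Q,\qquad P(T)=H.
$$

So $\delta$ is continuous in $r$ and in the coefficients, as long as $\bar B$ is small enough for every $M_s$ to be invertible on $[T-2,T]$. Clearly $\delta(T-2)=1$. For $\sigma=0$, variation of constants gives

$$
e^{2A}X(T-2,T-4)=I+\Gamma(1)H_1+\Gamma(2)H_2=\begin{pmatrix}4&18\\9/2&19\end{pmatrix},\qquad
\Gamma(s)=\begin{pmatrix}s^3/3&s^2/2\\s^2/2&s\end{pmatrix}.
$$

Thus $\delta(T-4)=-5$. For all nearby coefficients $\delta$ changes sign, so $T^*<4$ and $T^*$ is a pole. For $\sigma\neq0$, condition (I) holds because $\bar A$ has no real eigenvector. Theorem 3.3(iii) proves the claim.

Now add a third state coordinate by padding the matrices with zeros. The value $\delta(T-4)=-5$ is unchanged. Condition (I) holds on a dense open set, and $\operatorname{rank}\bar B\le2$. Hence there is a non-empty open set of coefficients, with controlled diffusion and positive definite weights, on which almost every $x_0\in\mathbb R^3$ admits no equilibrium for any $T\ge4$.

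**Example 3.2.** Let $n=N=2$, $A=\bar A=0$, $B_i=0$ and $R_i=1$, and let $\bar B_i$ be the $i$th unit vector. Take $Q_i=\alpha V_i$ and $H_i=\beta V_i$, where

$$
V_1=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad V_2=\begin{pmatrix}4&2\\2&1\end{pmatrix}.
$$

Put $\rho(t)=\beta+\alpha(T-t)$. Up to a constant, $J_i=\frac12\mathbb E\int_0^T(\rho\,u'V_iu+u_i^2)dt$. The equilibrium conditions reduce to

$$
u_2=-\frac{2\rho}{1+\rho}\,u_1,\qquad(1-\rho)u_1=0 .
$$

For $(\alpha,\beta)=(0,1)$, every pair $(u_1,-u_1)$ with $u_1\in\mathcal U^1_{ad}$ is an equilibrium. So the infinite-dimensional case of Theorem 3.2(iii) occurs.

For $(\alpha,\beta)=(1,0)$ and $T>1$, the equilibrium is unique for every $x_0$. Here $q_i=P_iz$ with $P_i=\rho V_i$, and $I+\sum_i\bar B_iR_i^{-1}\bar B_i'P_i$ is singular at $t=T-1$. So the invertibility hypothesis of [17] is not necessary for unique solvability.

## 4 Concluding remarks

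For the LQ game with positive asymmetric delays, we have characterized existence and uniqueness of an open-loop Nash equilibrium from a given initial state. The characterization uses symmetric Riccati equations that are solvable for all data of Section 2. For uncontrolled diffusion satisfying (I), the first zero of $\det\Delta$ rules out equilibria from non-zero initial states for every longer horizon.

The general criteria require a monotone limit. We have not reduced them to finitely many determinants when $T\ge T^*$ and either $\bar A$ is singular or $T^*$ is not a pole. Finding such a test, and treating partial observations, are natural further problems.
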